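\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}[section]
\newtheorem*{condH}{Condition (H)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}

\title{Minimax Rates for Distributed Fr\'echet Means in Hadamard Spaces
with Applications to Fr\'echet Aggregation and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet means in Hadamard spaces can be estimated from $N$ observations at the Euclidean rate, with no dependence on dimension. We show that this rate does not survive parallel computation. Let the observations be divided among $B$ machines, $n$ on each, and let the machines exchange arbitrary messages for $R\le B$ rounds. When the communication is small in comparison with one block, the minimax squared risk over Hadamard spaces is of order $1/(Rn)$, up to a factor $\log^3 (2B)$. Thus $B$ machines working simultaneously achieve essentially no more than $R$ machines that pass a single point from one to the next. Recovering the full-sample rate takes a number of rounds nearly linear in $B$, whereas one round suffices in Euclidean space. For a fixed number of rounds we determine the risk, up to a factor $N^{o(1)}$, for every communication budget. For Fr\'echet regression with $p$ predictors and smoothness $\beta\le1$, the corresponding rate is $(Rn)^{-2\beta/(2\beta+p)}$. On Hadamard manifolds with curvature bounded below the obstruction disappears: one round and an average of two objects per machine give the full-sample rate for every $B$.
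\end{abstract}

\section{Introduction}

Networks, covariance matrices, probability distributions and phylogenetic trees are now commonly treated as single observations in a metric space. Their basic summary is the Fr\'echet mean, and its conditional version underlies Fr\'echet regression \citep{PM19}. The theory is most complete in Hadamard spaces, the complete geodesic spaces of nonpositive curvature. These include Hilbert spaces, positive definite matrices with the affine-invariant metric, and the tree space of \citet{BHV01}. In every such space the mean can be estimated from $N$ observations with squared error of order $1/N$, and the constant depends only on the variance \citep{Sturm03,BS25,Schotz26}. Local constant regression likewise attains its Euclidean rate \citep{Schotz26}.

Fr\'echet means are expensive to compute, and the data are often held at several sites. For these reasons \citet{HXW26} introduced weighted Fr\'echet aggregation, in which an estimator is fitted on each of $B$ blocks and the results are combined by a further Fr\'echet mean or median. They prove uniform consistency and a deviation bound under contamination, and they name the efficiency of the full-sample estimator as an aim for the aggregate. For smooth Euclidean problems that aim is met by averaging, provided that $B$ is small relative to the block size $n$ \citep{ZDW13,RN16}. Since Hadamard spaces behave like Euclidean spaces when the data are pooled, one might expect that a well-chosen aggregation rule, perhaps with a bias correction or a few more rounds of communication, would meet it in general.

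We prove that no such rule exists, and we determine what can be achieved instead. The benchmark is a procedure with no parallelism at all. The first machine computes the inductive mean of its block and hands this point to the second, which continues the computation, and so on. After $R$ rounds this relay has used $Rn$ observations. Our main theorem states that it is minimax optimal up to a power of $\log B$, unless the machines communicate at least about $n/R^3$ objects' worth of information. The theorem covers all protocols. Local computation is unrestricted, messages may encode anything, and the data are independent and identically distributed.

The proof builds a Hadamard space in which the Fr\'echet mean lies at the end of a hidden chain of choices. The space is a branching union of thin simplices. A simplex of angular width $a$ has room for about $a^{-2}$ successive branchings, and this is what produces the linear dependence on the number of rounds. Branching is impossible when the curvature is bounded below. On manifolds with such a bound we give a one-round estimator that attains the full-sample rate.

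The contributions are as follows.
\begin{itemize}
\item The minimax risk of distributed Fr\'echet mean estimation in Hadamard spaces, as a function of the number of rounds (Theorem~\ref{thm:mean} and Corollary~\ref{cor:rounds}).
\item The corresponding minimax rate for distributed Fr\'echet regression (Theorem~\ref{thm:reg}).
\item A one-round estimator that reproduces the pooled Fr\'echet mean, for any number of blocks and in any dimension, when the curvature is bounded below (Theorem~\ref{thm:anchor}).
\end{itemize}

Section~\ref{sec:mean} describes the communication model, states the main theorem, constructs the least favorable space and compares the result with earlier work. Section~\ref{sec:reg} treats regression, Section~\ref{sec:anchor} treats curvature bounded below, and Section~\ref{sec:concl} concludes. A list of symbols and all proofs are in the supplementary material.

\section{Distributed estimation of Fr\'echet means}\label{sec:mean}

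A complete geodesic space $(\Omega,d)$ is a Hadamard space if
\begin{equation}\label{eq:cn}
d^2(\nu_t,y)\le(1-t)d^2(\nu_0,y)+t\,d^2(\nu_1,y)-t(1-t)d^2(\nu_0,\nu_1)
\end{equation}
for every geodesic $(\nu_t)_{0\le t\le1}$ and every $y\in\Omega$. For a law $P$ on a compact Hadamard space, the cost $F_P(\nu)=\int d^2(\nu,y)\,P(dy)$ has a unique minimizer $\mu(P)$. With $W_1$ the Wasserstein distance,
\begin{equation}\label{eq:var}
F_P(\nu)-F_P(\mu(P))\ge d^2(\nu,\mu(P)),\qquad d(\mu(P),\mu(P'))\le W_1(P,P');
\end{equation}
see Propositions 4.3 and 4.4 and Theorem 6.3 of \citet{Sturm03}.

There are $B\ge2$ machines, each holding $n\ge2$ observations, and $N=nB$. The $N$ observations are independent with common law $P$. A point given to infinite precision can encode an entire data set, so communication has to be measured at finite precision. We fix any $\varepsilon\in[2^{-N},N^{-2}]$ and let $\mathcal N$ be the smallest cardinality of an $\varepsilon$-net of $\Omega$. One object is then worth $\log_2\mathcal N$ bits. None of our constants depends on $\varepsilon$.

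\begin{definition}[Protocol]\label{def:protocol}
In a protocol with $R$ rounds, the machines share a random seed that is independent of the data. In each round all machines post a message simultaneously. A message is any measurable function of the machine's own block, the seed and all messages from earlier rounds. The estimator is a function of the seed and the transcript, which is the list of all messages. The protocol has size at most $S$ if, for every value of the seed, the transcript takes at most $\mathcal N^S$ values.
\end{definition}

Thus $S$ is the total amount of communication, counted in objects. The protocol may depend on $\Omega$ in any way. In the following examples all posted points are rounded to the net.

\begin{model}[Weighted Fr\'echet aggregation, \citealp{HXW26}]\label{mod:agg}
Every machine posts an estimate computed from its block, and the estimator is a weighted Fr\'echet mean or median of these points. Here $R=1$ and $S=B$.
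\end{model}

\begin{model}[Relay]\label{mod:relay}
List the observations block by block. Start from any $\nu_0\in\Omega$, and let $\nu_j$ be the point a fraction $1/(j+2)$ of the way from $\nu_{j-1}$ to $Y_j$. In round $b\le R$, machine $b$ carries out its $n$ updates and posts the result. This is a version of the inductive mean of \citet{Sturm03}, and $S=R$.
\end{model}

\begin{model}[Forwarding]\label{mod:forward}
In a single round the machines post $S$ of the raw observations. The recursion of Model~\ref{mod:relay} is then applied to them.
\end{model}

The minimax risk is
\[
\mathcal E(R,S)=\sup_{\Omega}\ \inf_{\widehat\mu}\ \sup_P\ \E\, d^2(\widehat\mu,\mu(P)).
\]
Here $\Omega$ ranges over compact Hadamard spaces of diameter at most one, $\widehat\mu$ over protocols with $R$ rounds and size at most $S$, and $P$ over laws on $\Omega$.

\begin{theorem}\label{thm:mean}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all integers $n,B\ge2$, $1\le R\le B$ and $R\le S\le N$,
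\[
\frac{c_\delta}{\log^3(2B)}\cdot\frac{1}{Rn+N^\delta R^4S}\ \le\ \mathcal E(R,S)\ \le\ \frac{12}{Rn+S}.
\]
The upper bound is attained by the better of Models~\ref{mod:relay} and~\ref{mod:forward}.
\end{theorem}

The bounds agree up to the factor $\log^3(2B)$ whenever $R^3S\le nN^{-\delta}$. For fixed $R$ they agree up to a factor $N^{o(1)}$ for all $n$, $B$ and $S$, and the risk is then $N^{o(1)}/(n+S)$. So with a bounded number of rounds, nothing substantially improves on using a single block or forwarding raw data. In particular, if $B\le n^{1-\eta}$ for some fixed $\eta>0$, then no choice of block estimators, weights or aggregation rule in Model~\ref{mod:agg} gains more than a factor of order $\log^3(2B)$ over one block in the worst case.

The usual requirement in distributed estimation is that each machine send only a few objects per round. In that case the theorem gives the risk for every number of rounds.

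\begin{corollary}\label{cor:rounds}
Let $\eta\in(0,1)$, and let $k$ be a positive integer with $kB^5\le n^{1-\eta}$. Then, for all $1\le R\le B$,
\[
\frac{c_\eta}{Rn\log^3(2B)}\le\mathcal E(R,kRB)\le\frac{12}{Rn}.
\]
Hence, with $k$ objects per machine in each round, risk $C/N$ requires at least $c_\eta B/\{C\log^3(2B)\}$ rounds, and $B$ rounds suffice for risk $12/N$.
\end{corollary}

\subsection{The least favorable space}\label{sec:space}

The construction has integer parameters $q\ge2$, $A\ge2$ and $G\ge1$. Write $[A]=\{1,\dots,A\}$ and put
\[
L=R+1,\qquad \ell=qL,\qquad \gamma=\frac1{2\ell},\qquad J=A^q,\qquad\lambda=\frac{\sqrt\gamma}{6Gq}.
\]
We use Reshetnyak's gluing theorem \citep[Theorems II.11.1 and II.11.3]{BH99}. It states that Hadamard spaces glued isometrically along a closed convex subset form a Hadamard space. Each piece embeds isometrically, and the distance between points of different pieces is the shortest length of a route through the common subset.

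\paragraph{A branching simplex.}
Take unit vectors $v_1,\dots,v_q\in\mathbb R^q$ with $\langle v_i,v_j\rangle=1-\gamma$ for $i\ne j$. For $x=\sum_iu_iv_i$, write $u_\bullet=\sum_iu_i$. Then
\begin{equation}\label{eq:gram}
\|x\|^2=(1-\gamma)u_\bullet^2+\gamma\sum_iu_i^2,\qquad\langle x,v_j\rangle=(1-\gamma)u_\bullet+\gamma u_j .
\end{equation}
The simplex $D=\{x:u_1,\dots,u_q\ge0,\ u_\bullet\le1\}$ has diameter one. It has tip $0$, base $\{x\in D:u_\bullet=1\}$ and side facets $D_i=\{x\in D:u_i=0\}$. For $k\in[\ell]$, let $i(k)\in[q]$ be congruent to $k$ modulo $q$, and set
\[
K_k=\{x\in D:\langle x,v_{i(k)}\rangle\ge1-k\gamma\}.
\]
By \eqref{eq:gram}, $|\langle x,v_i-v_j\rangle|\le\gamma$ on $D$, so $K_1\subset\dots\subset K_\ell$. The base lies in $K_1$, and $\|x\|\ge1/2$ on $K_\ell$.

Let $\Gamma_{\ell+1}=D$. For $k=\ell,\dots,1$, let $\Gamma_k$ consist of $A$ copies of $\Gamma_{k+1}$ glued along $K_k$. Then $\Gamma=\Gamma_1$ is a compact Hadamard space. It is the union of copies $D\times\{\omega\}$ of $D$, which we call sheets, indexed by words $\omega\in[A]^\ell$. If $\omega$ and $\omega'$ first differ at position $k$, then
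\begin{equation}\label{eq:sheet}
d_\Gamma\big((x,\omega),(x',\omega')\big)=\min_{w\in K_k}\{\|x-w\|+\|w-x'\|\}\ \ge\ \|x-x'\|.
\end{equation}
All sheets share the base, while their tips $(0,\omega)$ are at distance at least one from each other.

We read a word as a chain $(z_1,\dots,z_L)$ of pointers $z_t\in[A]^q$, and we fix a starting pointer $z_0$. A table is a map $\tau:[A]^q\to[A]$. For $i\in[q]$ let
\[
W_{i,\tau}=\{(z_1,\dots,z_L):z_{t,i}=\tau(z_{t-1})\text{ for }t=1,\dots,L\}.
\]
In words, the table prescribes coordinate $i$ of each pointer from the preceding pointer.

\begin{proposition}\label{prop:convex}
For every $i$ and $\tau$, the set $D_i\times W_{i,\tau}$ is a nonempty compact convex subset of $\Gamma$.
\end{proposition}

This is the geometric reason for the theorem. The cuts that bound $K_1,K_2,\dots$ are tilted in rotation, so that each is orthogonal to all side facets except one. A facet can therefore branch at all cuts other than its own and remain convex. The simplex has width of order $\sqrt\gamma$, yet the cuts can be placed $\gamma$ apart without crossing.

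\paragraph{The space and the data.}
Let $\Omega_0$ be the $\ell_2$-product of $G$ copies of $(\Gamma,\lambda d_\Gamma)$. Let $o$ be the centroid of the base of $D$, let $o_i$ be the centroid of the intersection of the base with $D_i$, and put $\bo=(o,\dots,o)\in\Omega_0$. For each $g\in[G]$, $i\in[q]$ and table $\tau$, the set
\[
C_{g,i,\tau}=\{\nu\in\Omega_0:\nu_g\in D_i\times W_{i,\tau}\}
\]
is convex. Glue the product $C_{g,i,\tau}\times[0,1]$, which we call a flap, to $\Omega_0$ along $C_{g,i,\tau}\times\{0\}$. On this flap, mark the point $y_{g,i,\tau}$ at height one above the point whose $g$th coordinate is $o_i$ and whose other coordinates are $o$. Finally glue on two flaps $\Omega_0\times[0,1]$, with marked points $y_+$ and $y_-$ at height one above $\bo$. The result is a compact Hadamard space $\Omega_*$ of diameter at most $2+2\lambda\sqrt G\le3$.

The parameter is $\theta=(\bz^g,t_g)_{g\in[G]}$, where $\bz^g=(z^g_1,\dots,z^g_L)$ is a chain with $z^g_0=z_0,z^g_1,\dots,z^g_L$ distinct, and $t_g\in\{0,\dots,L\}$ is its depth. Under $P_\theta$ an observation first receives a label. The labels $+$ and $-$ have probability $1/3$ each, and give the observations $y_+$ and $y_-$. Each label $(g,i)$ has probability $1/(3Gq)$ and gives the observation $y_{g,i,\tau}$, where $\tau$ is drawn afresh and uniformly from the tables satisfying
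\begin{equation}\label{eq:plant}
\tau(z^g_{t-1})=z^g_{t,i},\qquad 1\le t\le t_g .
\end{equation}

\begin{proposition}\label{prop:tip}
(i) If $P$ is supported on the marked points and $P\{y_+\}=P\{y_-\}\ge1/3$, then $\mu(P)\in\Omega_0$. (ii) If $t_g=L$, then the $g$th coordinate of $\mu(P_\theta)$ is the tip $(0,\bz^g)$.
\end{proposition}

An accurate estimator must therefore find the ends of most chains of depth $L$. Once $z^g_{t-1}$ is known, one round reveals $z^g_t$. Until then, the relevant entry of each table is hidden among about $J$ entries of pure noise. To make this precise we use a prior under which all chains and depths are independent. Each chain is uniform over its allowed values. Each depth equals $L$ with probability $1/2$, and each of $0,\dots,R-1$ with probability $1/(2R)$.

\begin{proposition}\label{prop:chase}
Let $J\ge\max(2L,32)$ and $s\ge1$, and draw $\theta$ from this prior. Fix the labels of all $N$ observations. Let $\mathcal L$ be the set of $g$ such that no machine holds more than $s$ observations with a label of the form $(g,\cdot)$. Consider a deterministic protocol with $R$ rounds whose transcript takes at most $e^H$ values. Then any estimators $\widehat\bz^g$ based on the transcript satisfy
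\[
\sum_{g\in\mathcal L}\PP(\widehat\bz^g\ne\bz^g\mid t_g=L)\ \ge\ \frac56|\mathcal L|-2^{10}R^3A^{3s}\frac HJ .
\]
\end{proposition}

Theorem~\ref{thm:mean} follows by taking $J$ so large that one object of $\Omega_*$ is worth a bounded number of tables, and $G$ at most of order $n+N^\delta R^3S$. A fixed fraction of the $G$ chains is then missed. This costs a squared error of order $\lambda^2G=1/(72Gq^3L)$, and $q$ can be taken to be $O(\log 2B)$.

\subsection{Comparison with related work on distributed estimation}

\citet{SSZ14} showed that one particular method, the average of local minimizers, can fail to improve on a single block in Euclidean convex problems. The closest general lower bounds that we know of are those of \citet{AS15}, which also concern Euclidean convex losses. Their bound for unrestricted protocols covers one round. Their bounds for several rounds restrict the machines to certain linear operations. Neither applies to independent and identically distributed data, and they pose unrestricted bounds for several rounds as an open question. For nonsmooth strongly convex local losses whose subgradients differ by $n^{-1/2}$, their argument gives an error of order $1/(R^2n)$, which corresponds to $\sqrt B$ rounds. Theorem~\ref{thm:mean} gives $1/(Rn)$ and nearly $B$ rounds, for arbitrary protocols and random samples, with the squared distance as loss.

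Other lower bounds count queries to an oracle. This is so for \citet{WBSS21} in distributed stochastic optimization, and for \citet{HM21}, \citet{CB22} and \citet{Cri26}, who show that negative curvature slows down geodesically convex optimization. Such results do not constrain machines that know their own data completely and may process them in any way.

Chains of pointers are the classical tool for proving that rounds are needed \citep{PS84,NW93}. The classical bounds do not apply directly here, because every link of a chain is observed by many machines. We deal with this by surrounding each link with independent noise, as in the hide-and-seek problem of \citet{Shamir14}. We then use the product structure of transcripts, as is standard in information lower bounds; see \citet{BGMNW16}.

\section{Distributed Fr\'echet regression}\label{sec:reg}

Now let the observations be independent copies of $(X,Y)$, with $X$ uniform on $[0,1]^p$. Write $P_x$ for the law of $Y$ given $X=x$, and $r(x)=\mu(P_x)$ for the conditional Fr\'echet mean. For $\beta\in(0,1]$ we use the following smoothness condition.

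\begin{condH}
For all $x\in[0,1]^p$ and $h>0$, and every probability measure $w$ on $\{x'\in[0,1]^p:\|x'-x\|_\infty\le h\}$,
\[
d\Big(\mu\Big(\int P_{x'}\,w(dx')\Big),\,r(x)\Big)\le h^\beta .
\]
\end{condH}

Condition (H) bounds the bias of local averaging, such as kernel or nearest neighbor Fr\'echet regression. In a Hilbert space it is equivalent to $\|r(x)-r(x')\|\le\|x-x'\|_\infty^\beta$. In general it follows, by \eqref{eq:var}, from the transport smoothness $W_1(P_x,P_{x'})\le\|x-x'\|_\infty^\beta$ used by \citet{Schotz26}.

Fix $x_0\in[0,1]^p$. Define $\mathcal E_\beta(R,S)$ in the same way as $\mathcal E(R,S)$, with target $r(x_0)$ and with the inner supremum taken over the models satisfying Condition (H).

\begin{theorem}\label{thm:reg}
Let $n,B,R,S$ and $\delta$ be as in Theorem~\ref{thm:mean}. Then
\[
\frac{c_{\delta,p}}{\log^3(2B)}\cdot\frac1{(Rn)^{2\beta/(2\beta+p)}+N^\delta R^4S}\ \le\ \mathcal E_\beta(R,S)\ \le\ 12\,(Rn)^{-2\beta/(2\beta+p)} .
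\]
\end{theorem}

The upper bound is attained by a relay that uses only the observations near $x_0$. Whenever $N^\delta R^4S\le(Rn)^{2\beta/(2\beta+p)}$, the minimax rate is therefore the classical rate for a sample of size $Rn$, up to the logarithmic factor. In this range, one-round aggregation is confined to the rate of a single block. The lower bound concerns one known point $x_0$, so it applies also to the risk in the uniform distance.

\section{One-round aggregation under a lower curvature bound}\label{sec:anchor}

Let $\Omega$ be a closed convex set of diameter at most one in a Hadamard manifold with sectional curvatures in $[-\varkappa,0]$. Put $\zeta=\sqrt\varkappa\coth\sqrt\varkappa$, with $\zeta=1$ when $\varkappa=0$. Let $Y_1,\dots,Y_N\in\Omega$ be divided into $B$ blocks of any sizes, and let $b(i)$ be the block that contains $Y_i$. Suppose that weights $w_i\ge0$ with sum one are known to all machines. Write $\widehat\mu$ for the pooled weighted Fr\'echet mean, $\kappa_b$ for the total weight of block $b$, and $\widehat\mu_b$ for the weighted Fr\'echet mean of that block. Blocks of weight zero are ignored.

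\begin{model}[Anchored Fr\'echet aggregation]\label{mod:anchor}
Use the seed to draw independent indices $I_0,\dots,I_T$ with $\PP(I_t=i)=w_i$. In one round the machines post their block means and the observations $Y_{I_1},\dots,Y_{I_T}$. Put $a_t=\widehat\mu_{b(I_t)}$ and $\nu_0=a_0$. For $t=1,\dots,T$ let
\[
Z_t=\Log_{\nu_{t-1}}Y_{I_t}-\mathsf T_{a_t\to\nu_{t-1}}\Log_{a_t}Y_{I_t},\qquad
\nu_t=\operatorname{Proj}_\Omega\Exp_{\nu_{t-1}}\Big(\frac{Z_t}{t+4\zeta^3}\Big),
\]
where $\mathsf T$ is parallel transport along the geodesic. The estimator is $\nu_T$.
\end{model}

The vector $Z_t$ is a variance-reduced gradient in the sense of \citet{JZ13} and \citet{ZRS16}. In their methods the full gradient must first be computed at a common anchor. Here every block is anchored at its own mean, where its gradient vanishes, so that step is not needed.

\begin{theorem}\label{thm:anchor}
For any fixed data,
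\[
\E\,d^2(\nu_T,\widehat\mu)\le\frac{4\zeta^3}{T+4\zeta^3}\sum_{b=1}^B\kappa_b\,d^2(\widehat\mu_b,\widehat\mu).
\]
If the $Y_i$ are independent with law $P$, the weights are equal, $\sigma^2=F_P(\mu(P))$ and $T=kB$, then
\[
\E\,d^2(\nu_T,\widehat\mu)\le\frac{16\zeta^3\sigma^2}{kN},\qquad \E\,d^2(\nu_T,\mu(P))\le\Big(1+\frac{4\zeta^{3/2}}{\sqrt k}\Big)^2\frac{\sigma^2}N .
\]
Rounding to an $\varepsilon$-net adds $O(\zeta\varepsilon)$ to these bounds.
\end{theorem}

With $k=1$, one round of size $2B$ gives the rate $1/N$ for every $B$. If $k\to\infty$, however slowly, the estimator differs from the pooled mean by $o_p(N^{-1/2})$ and so has the same asymptotic efficiency. For kernel Fr\'echet regression the theorem applies conditionally on the predictors. A preliminary exchange of the $B$ total block weights is then enough to draw the indices.

\section{Conclusion}\label{sec:concl}

Nonpositive curvature gives Fr\'echet means the statistical accuracy of Euclidean means, but it does not allow them to be merged as Euclidean means can be. With limited communication, each round is worth one block of data in the worst case, both for means and for regression. A guarantee of full-sample accuracy for Fr\'echet aggregation must therefore use a further property of the space. On manifolds, a lower curvature bound is one such property.

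Three limitations remain. We do not know whether the factor $\log^3(2B)$ is needed in Corollary~\ref{cor:rounds}. When $R$ grows and $R^3S$ exceeds $n$, the two bounds in Theorem~\ref{thm:mean} can differ by a power of $R$. Finally, the least favorable space depends on the sample size and has high dimension, as is usual for dimension-free lower bounds. Our results do not decide how many rounds are needed in a particular singular space such as tree space.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{s:not} lists the main symbols. Sections~\ref{s:mean}, \ref{s:reg} and~\ref{s:anchor} prove the results of Sections~\ref{sec:mean}, \ref{sec:reg} and~\ref{sec:anchor}.

\section{Notations}\label{s:not}

Logarithms are natural, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information.
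\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$n,\ B,\ N$ & block size, number of blocks, total sample size\\
$R,\ S,\ \mathcal N$ & rounds, size of a protocol, size of an $\varepsilon$-net\\
$F_P,\ \mu(P),\ r(x)$ & cost function, Fr\'echet mean, conditional Fr\'echet mean\\
$D,\ D_i,\ K_k,\ \Gamma$ & simplex, side facets, gluing sets, branching simplex\\
$G,\ \lambda,\ \Omega_0,\ \Omega_*$ & number of factors, their scale, their product, product with flaps\\
$A,\ q,\ J,\ L$ & alphabet size, pointer length, number of pointers, chain length\\
$\bz^g,\ t_g,\ \tau$ & hidden chain, its depth, a table\\
$\Pi_j,\ \Pi=\Pi_R$ & transcript of the first $j$ rounds, full transcript\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of results in Section~\ref{sec:mean}}\label{s:mean}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The set is a finite union of facets. It is nonempty, since a word in $W_{i,\tau}$ can be built one pointer at a time. Take $x,x'\in D_i$ and $\omega,\omega'\in W_{i,\tau}$. If $\omega=\omega'$, the geodesic is a segment in $D_i\times\{\omega\}$. Otherwise let $k$ be the first position at which the words differ, and put $j=i(k)$. In $W_{i,\tau}$, coordinate $i$ of a pointer is determined by the earlier letters. Hence $j\ne i$.

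If $x$ or $x'$ lies in $K_k$, then both points lie in one of the two facets $D_i\times\{\omega\}$ and $D_i\times\{\omega'\}$, and we are done. Suppose that neither does. The projection of $x$ onto the half-space $\mathcal H=\{w:\langle w,v_j\rangle\ge1-k\gamma\}$ is
\[
\bar x=x+(1-k\gamma-\langle x,v_j\rangle)v_j .
\]
Its coefficients $\bar u_1,\dots,\bar u_q$ are nonnegative, and $\bar u_i=0$ because $j\ne i$. By \eqref{eq:gram},
\[
(1-\gamma)\bar u_\bullet\le\langle\bar x,v_j\rangle=1-k\gamma\le1-\gamma .
\]
Thus $\bar x\in D_i\cap K_k$, and the same holds for the projection $\bar x'$ of $x'$.

Given $w\in\mathcal H$, project it first onto the boundary of $\mathcal H$ and then onto the segment $[\bar x,\bar x']$. Neither step increases its distance to $x$ or to $x'$. Since $[\bar x,\bar x']\subset D_i\cap K_k$ and $K_k\subset\mathcal H$, the minimum in \eqref{eq:sheet} is attained at some $w\in D_i\cap K_k$. The unique geodesic consists of $[x,w]\times\{\omega\}$ and $[w,x']\times\{\omega'\}$, and so it lies in $D_i\times W_{i,\tau}$.
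\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tip}]
(i) Let $\nu$ lie at height $a>0$ above $c\in\Omega_0$, in the flap with marked point $y_0$. Collapsing this flap onto its base is a 1-Lipschitz map. Hence $d(\nu,y)\ge d(c,y)$ for every marked point $y\ne y_0$. Within the flap,
\[
d^2(\nu,y_0)=d^2(c,y_0)+a^2-2a .
\]
Choose $y_1\in\{y_+,y_-\}\setminus\{y_0\}$. Then $P\{y_1\}\ge P\{y_0\}$. Map $\Omega_*$ to $\Omega_0\times\mathbb R$ by giving the flap of $y_1$ positive heights and the flap of $y_0$ negative heights, and collapsing all other flaps. This map is 1-Lipschitz, so
\[
d^2(\nu,y_1)\ge d^2(c,\bo)+(1+a)^2=d^2(c,y_1)+a^2+2a .
\]
It follows that $F_P(\nu)-F_P(c)\ge P\{y_0\}(a^2-2a)+P\{y_1\}(a^2+2a)>0$. Thus $\nu$ is not the mean.

(ii) The union of $\Omega_0$ and the flap of $y_{g,i,\tau}$ is a product. Its factors with index $g'\ne g$ are those of $\Omega_0$, and its $g$th factor is $(\Gamma,\lambda d_\Gamma)$ with $(D_i\times W_{i,\tau})\times[0,1]$ glued on. Write $d=\lambda d_\Gamma$ on each factor. For $\nu\in\Omega_0$ we obtain
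\[
d^2(\nu,y_{g,i,\tau})=\sum_{g'\ne g}d^2(\nu_{g'},o)+f_{i,\tau}(\nu_g),\qquad
f_{i,\tau}(\xi)=\min_{c\in D_i\times W_{i,\tau}}\Big\{d(\xi,c)+\sqrt{1+d^2(c,o_i)}\Big\}^2 .
\]
Also $d^2(\nu,y_\pm)=1+\sum_{g'}d^2(\nu_{g'},o)$. Up to a constant, $F_{P_\theta}$ is therefore a sum of functions of single coordinates on $\Omega_0$. The $g$th of these is
\[
\Phi(\xi)=\Big(1-\frac1{3G}\Big)d^2(\xi,o)+\frac1{3Gq}\sum_{i=1}^q\E\{f_{i,\tau}(\xi)\mid\text{label }(g,i)\}.
\]
By part (i) and the uniqueness of the mean, it suffices to show that the tip $\xi^*=(0,\bz^g)$ minimizes $\Phi$.

Let $\xi=(x,\omega)$ with $x=\sum_iu_iv_i$. For $c\in D_i\times W_{i,\tau}$, put $e=d(\xi,c)$ and $a=d(c,o_i)$. Since $a\le\lambda\le3/4$, we have $\sqrt{1+a^2}-a\ge1/2$. Hence
\[
\big(e+\sqrt{1+a^2}\big)^2=1+(e+a)^2+2e\big(\sqrt{1+a^2}-a\big)\ge1+d^2(\xi,o_i)+e .
\]
By \eqref{eq:sheet} and \eqref{eq:gram}, $e\ge\lambda\dist(x,D_i)\ge\lambda\sqrt\gamma\,u_i$. The points $o$ and $o_i$ belong to every sheet, so
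\[
f_{i,\tau}(\xi)\ge1+\lambda^2\|x-o_i\|^2+\lambda\sqrt\gamma\,u_i .
\]
When $t_g=L$, condition \eqref{eq:plant} says that $\bz^g\in W_{i,\tau}$. Taking $c=\xi^*$ then gives $f_{i,\tau}(\xi^*)\le1+\lambda^2\|o_i\|^2$. For $\|w\|\le1$ we have $\|x-w\|^2-\|w\|^2\ge-2\langle x,w\rangle\ge-2u_\bullet$. Applying this with $w=o$ and $w=o_i$ yields
\[
\Phi(\xi)-\Phi(\xi^*)\ge-2\lambda^2u_\bullet+\frac{\lambda\sqrt\gamma}{3Gq}u_\bullet=0,
\]
by the choice of $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chase}]
We repeatedly use the fact that $\sum_kI(U_k;\Pi)\le I((U_k)_k;\Pi)$ for independent $U_k$. Let $\mathsf X^g$ be the collection of all tables with a label $(g,\cdot)$, and put $\mathcal I_g=I(\mathsf X^g;\Pi\mid\theta)$. These collections are independent given $\theta$, so $\sum_g\mathcal I_g\le H$. It is therefore enough to prove that, for $g\in\mathcal L$ and any function $\widehat z$ of $\Pi$,
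\begin{equation}\label{eq:goal}
\PP(\widehat z=z^g_L\mid t_g=L)\le\frac16+2^{10}R^3A^{3s}\frac{\mathcal I_g}J .
\end{equation}
Fix $g\in\mathcal L$ and drop it from the notation for the chain. We condition throughout on the chains and depths of the other factors. Averaging over them at the end gives \eqref{eq:goal}.

\medskip\noindent\textbf{Step I. Likelihood ratios.}
For $0\le t\le L$, let $Q_t$ be the joint law of the chain $\bz$, the data and the transcript when the depth is $t$. Given $\bz$, the inputs $\mathsf X_1,\dots,\mathsf X_B$ of the machines are independent under $Q_t$. Denote their laws by $P_{b,t}$.

Suppose that machine $b$ holds $s_b\le s$ tables with labels $(g,i_1),\dots,(g,i_{s_b})$. For a pointer $z\in[A]^q$, let $\mathsf X_b(z)\in[A]^{s_b}$ list the values of these tables at $z$, and let $a_b(z)\in[A]^{s_b}$ list the coordinates $i_1,\dots,i_{s_b}$ of $z$. The pointers in the chain are distinct, so
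\begin{equation}\label{eq:cond}
P_{b,t+1}=P_{b,t}\{\,\cdot\mid\mathsf X_b(z_t)=a_b(z_{t+1})\},
\end{equation}
and the conditioning event has probability $A^{-s_b}$.

For a possible value $\pi$ of $\Pi_j$, let $E_b(\pi)$ be the set of inputs on which machine $b$, when shown the earlier rounds of $\pi$, produces its messages in $\pi$. Then $\{\Pi_j=\pi\}=\bigcap_b\{\mathsf X_b\in E_b(\pi)\}$. Under any product law the inputs thus remain independent given $\Pi_j$. Define
\[
\Lambda^t_{b,j}=\frac{P_{b,t+1}(E_b(\Pi_j))}{P_{b,t}(E_b(\Pi_j))}
\]
wherever the denominator is positive. The likelihood ratio of $Q_{t+1}$ to $Q_t$ on $(\bz,\Pi_j)$ is $\prod_b\Lambda^t_{b,j}$.

Put $\chi=1/(256R^2)$, and let $\mathcal I^{(t)}$ be $I(\mathsf X^g;\Pi\mid\bz)$ computed under $Q_t$. For $t=0,\dots,R$ we construct a nonnegative measure $M_t$ on the values of $(\bz,\Pi_t)$ with the following properties.
\begin{itemize}
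\item[(a)] $M_t\le Q_t$ and $M_t\le Q_{t+1}$, as measures on $(\bz,\Pi_t)$.
\item[(b)] $M_t$ is concentrated on the event that $\Lambda^t_{b,j}\ge1/2$ for all $b$ and all $j\le t$.
\item[(c)] The total masses satisfy $|M_0|=1$ and
\[
|M_{t-1}|-|M_t|\le\frac{2A^{3s}\mathcal I^{(t-1)}}{J\chi}+\sqrt\chi+5\chi .
\]
\end{itemize}
The transcript $\Pi_0$ is empty, and we take $M_0$ to be the law of $\bz$. Let $1\le t\le R$, and suppose that $M_{t-1}$ has been constructed.

\medskip\noindent\textbf{Step II. The next link has little influence.}
Put $\xi_{b,j}=\Lambda^t_{b,j}-1$ for $0\le j\le t$. Consider any law under which, given $\bz$, the inputs are independent and $\mathsf X_b$ has law $P_{b,t}$. Then $\Lambda^t_{b,j}$ is the conditional expectation of $(dP_{b,t+1}/dP_{b,t})(\mathsf X_b)$ given $(\bz,\Pi_j)$. Hence $(\xi_{b,j})_j$ is a martingale that starts at zero. Its $j$th increment is a function of $(\bz,\Pi_{j-1},\mathsf X_b)$. Consequently
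\[
V_{b,j}=\E\{(\xi_{b,j}-\xi_{b,j-1})^2\mid\bz,\Pi_{j-1}\}
\]
is the same function of $(\bz,\Pi_{j-1})$ for all such laws. We set it to zero where $P_{b,t}(E_b(\Pi_{j-1}))=0$. The sum $V=\sum_{j=1}^t\sum_bV_{b,j}$ is a function of $(\bz,\Pi_{t-1})$.

Let $Q^{(b)}$ be obtained from $Q_{t-1}$ by replacing the input law of machine $b$ alone by $P_{b,t}$. On $(\bz,\Pi_{j-1})$ it has density $\Lambda^{t-1}_{b,j-1}$ with respect to $Q_{t-1}$. By (a) and (b) for $M_{t-1}$, the marginal of $M_{t-1}$ on $(\bz,\Pi_{j-1})$ is at most $2Q^{(b)}$ for each $j\le t$. Therefore
\begin{equation}\label{eq:V1}
\int V\,dM_{t-1}\le2\sum_b\E_{Q^{(b)}}\sum_{j=1}^tV_{b,j}=2\sum_b\E_{Q^{(b)}}\xi_{b,t}^2 .
\end{equation}

Fix $\bz$. By \eqref{eq:cond}, $Q^{(b)}$ is $Q_{t-1}$ conditioned on $\mathsf X_b(z_{t-1})=a_b(z_t)$, an event of probability at least $A^{-s}$. Under $Q^{(b)}$ the vector $\mathsf X_b(z_t)$ is uniform, and
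\[
\xi_{b,t}=A^{s_b}\Big[Q^{(b)}\{\mathsf X_b(z_t)=a_b(z_{t+1})\mid\Pi_t\}-A^{-s_b}\Big].
\]
Pinsker's inequality gives
\[
\E_{Q^{(b)}}(\xi_{b,t}^2\mid\bz)\le\tfrac12A^{2s}I\{\mathsf X_b(z_t);\Pi_t\mid\mathsf X_b(z_{t-1})=a_b(z_t)\}\le\tfrac12A^{3s}I\{\mathsf X_b(z_t);\Pi\mid\mathsf X_b(z_{t-1})\}.
\]
Here the information is computed under $Q_{t-1}(\cdot\mid\bz)$, a law that does not depend on $z_t,\dots,z_L$. Under this law the vectors $\mathsf X_b(z)$ are independent over all $b$ and $z$. Hence
\[
\sum_b\ \sum_{z\notin\{z_0,\dots,z_{t-1}\}}I\{\mathsf X_b(z);\Pi\mid\mathsf X_b(z_{t-1})\}\le\sum_bI\{(\mathsf X_b(z))_{z\in[A]^q};\Pi\}\le I(\mathsf X^g;\Pi).
\]
Given $z_1,\dots,z_{t-1}$, the pointer $z_t$ is uniform on $J-t\ge J/2$ values. Averaging over $\bz$ and using \eqref{eq:V1}, we obtain
\begin{equation}\label{eq:V2}
\int V\,dM_{t-1}\le\frac{2A^{3s}\mathcal I^{(t-1)}}J .
\end{equation}

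\medskip\noindent\textbf{Step III. Construction of $M_t$.}
We now work under $Q_t$. Put $U_j=\sum_b\xi_{b,j}$ and $U'_j=\sum_b\xi_{b,j}^2$. Let $j^*$ be the largest $j\in\{0,\dots,t\}$ with $\sum_{j'\le j}\sum_bV_{b,j'}\le\chi$. It is a stopping time because the $V_{b,j}$ are predictable, and $j^*=t$ on $\{V\le\chi\}$. Given $(\bz,\Pi_{j-1})$, the $j$th increments of different machines are independent and centered. It follows that
\[
\E_{Q_t}U_{j^*}^2\le\chi,\qquad\E_{Q_t}U'_{j^*}\le\chi .
\]
Let $\mathcal G$ be the event that $V\le\chi$ and $\xi_{b,j}\ge-1/2$ for all $b$ and all $j\le t$. Doob's inequality for the nonnegative submartingale $U'_{j\wedge j^*}$ gives
\[
Q_t(\{V\le\chi\}\setminus\mathcal G)\le Q_t\Big(\max_{j\le j^*}U'_j\ge\tfrac14\Big)\le4\chi .
\]
We have $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, and $1-y\le-\log y$ for $y>0$. So $1-\prod_b\Lambda^t_{b,t}\le|U_t|+U'_t$ on $\mathcal G$, and
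\[
\E_{Q_t}\Big[\Big(1-\prod_b\Lambda^t_{b,t}\Big)_+\mathbf 1_{\mathcal G}\Big]\le\sqrt\chi+\chi .
\]

Extend $M_{t-1}$ to a measure $\widetilde M$ on $(\bz,\Pi_t)$ by drawing round $t$ from its conditional law under $Q_t$. Since $M_{t-1}\le Q_t$, this is well defined, with $\widetilde M\le Q_t$ and $|\widetilde M|=|M_{t-1}|$. Set
\[
M_t=\mathbf 1_{\mathcal G}\cdot\min\Big(1,\prod_b\Lambda^t_{b,t}\Big)\cdot\widetilde M .
\]
Properties (a) and (b) hold by construction. The mass removed is at most $M_{t-1}(V>\chi)+4\chi+\sqrt\chi+\chi$. Together with \eqref{eq:V2} and Markov's inequality, this proves (c).

\medskip\noindent\textbf{Step IV. Conclusion.}
Each of the depths $0,\dots,R-1$ has prior probability $1/(2R)$. Hence $\sum_{t=1}^R\mathcal I^{(t-1)}\le2R\,\mathcal I_g$. Summing (c) gives
\[
1-|M_R|\le2^{10}R^3A^{3s}\frac{\mathcal I_g}J+\frac1{16}+\frac5{256}.
\]
Under $Q_R$, given the transcript and $z_1,\dots,z_R$, the pointer $z_L=z_{R+1}$ is uniform on $J-L\ge J/2$ values. By (a),
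\[
Q_L(\widehat z=z_L)\le1-|M_R|+M_R(\widehat z=z_L)\le1-|M_R|+Q_R(\widehat z=z_L)\le1-|M_R|+\frac2J .
\]
Since $21/256+2/J<1/6$, inequality \eqref{eq:goal} follows.
\end{proof}

The upper bounds use the following variant of the law of large numbers of \citet[Theorem 4.7]{Sturm03}.

\begin{lemma}\label{lem:relay}
Let $\Omega$ be a compact Hadamard space of diameter at most one. Let $(X_j,Y_j)$ be independent copies of $(X,Y)$, let $\alpha=\PP(X\in\mathcal W)>0$, and let $\widetilde\mu$ be the Fr\'echet mean of $Y$ given $X\in\mathcal W$. If $X_j\notin\mathcal W$, put $\nu_j=\nu_{j-1}$. Otherwise let $\nu_j$ lie a fraction $1/(j\alpha+2)$ of the way from $\nu_{j-1}$ to $Y_j$. Then $\E\,d^2(\nu_j,\widetilde\mu)\le2/(j\alpha+2)$. Rounding the iterate $R$ times to an $\varepsilon$-net changes the result by at most $R\varepsilon$.
\end{lemma}

\begin{proof}
Write $u=j\alpha+2$ and $e_j=\E\,d^2(\nu_j,\widetilde\mu)$. Given $\nu_{j-1}$ and $X_j\in\mathcal W$, inequalities \eqref{eq:cn} and \eqref{eq:var} bound the expectation of $d^2(\nu_j,\widetilde\mu)$ by $(1-1/u)^2d^2(\nu_{j-1},\widetilde\mu)+1/u^2$. Hence $e_j\le(1-2\alpha/u)e_{j-1}+2\alpha/u^2$. We have $e_0\le1$, and $e_{j-1}\le2/(u-\alpha)$ implies
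\[
e_j\le\frac2u-\frac{2\alpha}{u(u-\alpha)}+\frac{2\alpha}{u^2}\le\frac2u .
\]
For the last claim, the distance between two geodesics is convex, so each update is 1-Lipschitz in $\nu_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
\textbf{Step I. Upper bound.}
By Lemma~\ref{lem:relay} with $\alpha=1$, the relay has risk at most $4/(Rn)+2R^2\varepsilon^2\le6/(Rn)$. In Model~\ref{mod:forward}, rounding the observations moves their Fr\'echet mean by at most $\varepsilon$, by \eqref{eq:var}. So the risk is at most $4/S+2\varepsilon^2\le6/S$. The smaller of the two bounds is at most $12/(Rn+S)$.

\medskip\noindent\textbf{Step II. Parameters for the lower bound.}
For later use we allow a number $\alpha\in(0,1]$ such that, for each $g$, an observation has a label $(g,\cdot)$ with probability at most $\alpha/(3G)$. In the present theorem $\alpha=1$. Let $\eta=\delta/5$, and let $s$ be the least positive integer with $(s+1)!\ge B$. Set
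\[
A=\lceil2N^{\eta/s}\rceil,\qquad G=\big\lceil\max\{n\alpha,\ 2^{15}R^3SA^{3s}\log A\}\big\rceil .
\]
Let $q$ be the least integer $q\ge2$ with $N^{\eta q/s}\ge GN^2$.

Since $2^{s-1}\le s!\le B$, we have $s\le\log_2(2B)$ and $27^s\le C_\delta(s!)^\eta\le C_\delta N^\eta$. Also $\log A\le A\le3N^{\eta/s}$. Therefore $A^{3s}\log A\le C_\delta N^\delta$, and
\begin{equation}\label{eq:par}
G\le n\alpha+C_\delta N^\delta R^3S\le C_\delta N^5,\qquad q\le C_\delta s\le C_\delta\log(2B),\qquad J\ge2^qGN^2\ge qGN^2 .
\end{equation}
In particular $J\ge\max(2L,32)$, because $L\le N$ and $N\ge4$.

Let $\Omega$ be $\Omega_*$ with its metric divided by three. It is the union of $GqA^J+2$ flaps. Each flap is a union of at most $A^{\ell G}$ sets that are isometric to subsets of $\mathbb R^{qG+1}$ of diameter at most one. Each such set has an $\varepsilon$-net with at most $(3/\varepsilon)^{qG+1}$ points. Using $\varepsilon\ge2^{-N}$, $\ell\le qN$ and \eqref{eq:par}, we get
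\[
\log\mathcal N\le\log(GqA^J+2)+\ell G\log A+(qG+1)(N+2)\log2\le4J\log A .
\]

\medskip\noindent\textbf{Step III. Reduction to the chains.}
Take any protocol with $R$ rounds and size at most $S$, and draw $\theta$ from the prior. Collapse all flaps, so that the estimator $\widehat\mu$ is mapped into $\Omega_0$. Let $\widehat\bz^g$ be the word of a tip nearest to the $g$th coordinate of the image. Let $\mathcal M$ be the number of $g$ with $t_g=L$ and $\widehat\bz^g\ne\bz^g$. The collapse is 1-Lipschitz, and in the metric of $\Omega$ the tips of one factor are at least $\lambda/3$ apart. Proposition~\ref{prop:tip} therefore gives
\[
d^2(\widehat\mu,\mu(P_\theta))\ge\lambda^2\mathcal M/36 .
\]

The labels and the seed are independent of $\theta$. Conditionally on them, Proposition~\ref{prop:chase} applies with $H=4SJ\log A$. By the choice of $G$, we have $2^{10}R^3A^{3s}H/J\le G/8$. A union bound over machines and sets of $s+1$ observations gives
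\[
\PP(g\notin\mathcal L)\le\frac B{(s+1)!}\Big(\frac{n\alpha}{3G}\Big)^{s+1}\le\frac19 .
\]
Hence
\[
\E\mathcal M\ge\frac12\Big(\frac56\cdot\frac89-\frac18\Big)G\ge\frac G4 .
\]
By \eqref{eq:par}, the risk averaged over the prior is at least
\begin{equation}\label{eq:bayes}
\frac{\lambda^2G}{144}=\frac1{144\cdot72\,Gq^3(R+1)}\ge\frac{c_\delta}{\log^3(2B)\,(Rn\alpha+N^\delta R^4S)} .
\end{equation}
Taking $\alpha=1$ proves the theorem.
\end{proof}

\begin{remark}
Since $\mathcal M\le G$, the proof also gives $\PP(\mathcal M\ge G/8)\ge1/8$. So, with a smaller constant, the squared error exceeds the lower bound of Theorem~\ref{thm:mean} with probability at least $1/8$ for some $P$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For $S=kRB$ we have $R\le S\le N$ and $R^3S\le kB^5\le n^{1-\eta}$. Also $N\le n^2$. With $\delta=\eta/2$ this gives $N^\delta R^4S\le Rn$, and Theorem~\ref{thm:mean} applies.
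\end{proof}

\section{Proof of results in Section~\ref{sec:reg}}\label{s:reg}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Put $h=(Rn)^{-1/(2\beta+p)}\le1$ and $\mathcal W=\{x\in[0,1]^p:\|x-x_0\|_\infty\le h\}$. The probability $\alpha=\PP(X\in\mathcal W)$ lies between $h^p$ and $(2h)^p$, so
\begin{equation}\label{eq:window}
h^{-2\beta}\le Rn\alpha\le2^ph^{-2\beta}.
\end{equation}

\medskip\noindent\textbf{Step I. Upper bound.}
Run the recursion of Lemma~\ref{lem:relay} through the first $R$ machines. Condition (H) gives $d(\widetilde\mu,r(x_0))\le h^\beta$. Since $R^2\varepsilon^2\le1/(Rn)\le h^{2\beta}$, the risk is at most
\[
3\{h^{2\beta}+2/(Rn\alpha)+R^2\varepsilon^2\}\le12h^{2\beta}.
\]

\medskip\noindent\textbf{Step II. A path of means.}
Choose the parameters as in the proof of Theorem~\ref{thm:mean}, with the present $\alpha$. In this step distances refer to $\Omega_*$. Let $P_\circ$ put mass $1/2$ on each of $y_+$ and $y_-$. For $a\in[0,1]$ put
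\[
P^{(a)}=(1-a)P_\circ+aP_\theta,\qquad\mu_a=\mu(P^{(a)}),\qquad\rho=\lambda\sqrt G .
\]
We claim that, for every $\theta$,
\begin{equation}\label{eq:path}
d(\mu_a,\mu_{a'})\le32\rho\,|\sqrt a-\sqrt{a'}| .
\end{equation}

By Proposition~\ref{prop:tip}(i), every $\mu_a$ lies in $\Omega_0$. There the cost of $P^{(a)}$ is $1+d^2(\cdot,\bo)+a\Delta$, where $\Delta=F_{P_\theta}-F_{P_\circ}$. All marked points have height one, so $F_{P_\theta}\ge1$ on $\Omega_0$. Thus $\Delta\ge-d^2(\cdot,\bo)\ge-\rho^2$ on $\Omega_0$. By \eqref{eq:gram}, $\|o-o_i\|^2=\gamma/\{q(q-1)\}$. Hence $d(\bo,y_{g,i,\tau})\le1+e$, where $e=\lambda\sqrt{2\gamma}/q=6\sqrt2\rho^2\le1$. This gives $\Delta(\bo)\le(2e+e^2)/3\le9\rho^2$. Comparing the costs of $\mu_a$ and $\bo$, we find $d^2(\mu_a,\bo)\le10a\rho^2$, and so
\begin{equation}\label{eq:near}
d(\mu_a,\bo)\le4\rho\sqrt a .
\end{equation}

Let $a'<a$ and $e'=d(\mu_a,\mu_{a'})$. If $a'<a/4$, then \eqref{eq:near} gives $e'\le4\rho(\sqrt a+\sqrt{a'})\le12\rho(\sqrt a-\sqrt{a'})$. Suppose that $a'\ge a/4$. Adding the variance inequalities \eqref{eq:var} for $P^{(a)}$ and $P^{(a')}$ gives
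\[
2e'^2\le(a-a')\{\Delta(\mu_{a'})-\Delta(\mu_a)\}.
\]
The optimality of $\mu_{a'}$ and \eqref{eq:near} give
\[
a'\{\Delta(\mu_{a'})-\Delta(\mu_a)\}\le d^2(\mu_a,\bo)-d^2(\mu_{a'},\bo)\le8\rho\sqrt a\,e' .
\]
Therefore $e'\le4\rho\sqrt a\,(a-a')/a'\le32\rho(\sqrt a-\sqrt{a'})$, which proves \eqref{eq:path}.

\medskip\noindent\textbf{Step III. Lower bound.}
Let $\varphi(x)=(1-\|x-x_0\|_\infty/h)_+$ and $P_x=P^{(\varphi(x)^2)}$. Then $r(x_0)=\mu(P_\theta)$. Any mixture of the laws $P_{x'}$ with $\|x'-x\|_\infty\le t$ equals $P^{(a)}$ for some $a$ with
\[
|\sqrt a-\varphi(x)|\le\min(1,t/h)\le(t/h)^\beta .
\]
Since $G\ge n\alpha$ and $q\ge2$, \eqref{eq:window} gives $\rho^2=1/(72Gq^3L)\le h^{2\beta}/576$. After the metric is divided by three, \eqref{eq:path} shows that the mean of the mixture is within $(32/72)t^\beta$ of $r(x)$. So Condition (H) holds for every $\theta$.

In this model the predictors and the labels are jointly independent of $\theta$. Given them, the tables are generated exactly as in Section~\ref{sec:space}. A label $(g,\cdot)$ has probability $\E\{\varphi(X)^2\}/(3G)\le\alpha/(3G)$. Step III of the proof of Theorem~\ref{thm:mean} therefore applies once we also condition on the predictors. The bound \eqref{eq:bayes}, combined with \eqref{eq:window}, is the stated lower bound.
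\end{proof}

\section{Proof of results in Section~\ref{sec:anchor}}\label{s:anchor}

We use two comparison results. First, for $y\in\Omega$ the function $d^2(\cdot,y)/2$ has gradient $-\Log_\nu y$ at $\nu$, and by the Hessian comparison theorem its Hessian has eigenvalues in $[1,\zeta]$ on $\Omega$. Second, for $\nu,\mu\in\Omega$ and any tangent vector $v$ at $\nu$,
\begin{equation}\label{eq:zs}
d^2(\operatorname{Proj}_\Omega\Exp_\nu v,\mu)\le d^2(\nu,\mu)-2\langle v,\Log_\nu\mu\rangle+\zeta\|v\|^2 .
\end{equation}
This is the trigonometric distance bound of \citet{ZS16}, combined with the fact that projection onto a closed convex set is 1-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Write $\mathcal D^2=\sum_b\kappa_bd^2(\widehat\mu_b,\widehat\mu)$. The lower Hessian bound gives
\begin{equation}\label{eq:mono}
\Big\langle\sum_iw_i\Log_\nu Y_i,\ \Log_\nu\widehat\mu\Big\rangle\ge d^2(\nu,\widehat\mu),\qquad\nu\in\Omega .
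\end{equation}
Each block mean satisfies $\sum_{i:b(i)=b}w_i\Log_{\widehat\mu_b}Y_i=0$, and parallel transport is linear. Hence
\[
\E(Z_t\mid\nu_{t-1})=\sum_iw_i\Log_{\nu_{t-1}}Y_i .
\]
Integrating the upper Hessian bound along the geodesic from $a_t$ to $\nu_{t-1}$ gives $\|Z_t\|\le\zeta d(\nu_{t-1},a_t)$. Put $e_t=\E\,d^2(\nu_t,\widehat\mu)$, $c=4\zeta^3$ and $u=t+c$. Then \eqref{eq:zs} and \eqref{eq:mono} yield
\begin{equation}\label{eq:rec}
e_t\le\Big(1-\frac2u\Big)e_{t-1}+\frac{c}{2u^2}(e_{t-1}+\mathcal D^2).
\end{equation}
We have $e_0=\mathcal D^2$. If $e_{t-1}\le c\mathcal D^2/(u-1)$, then $e_{t-1}\le\mathcal D^2$, and
\[
e_t\le c\mathcal D^2\Big\{\frac{u-2}{u(u-1)}+\frac1{u^2}\Big\}\le\frac{c\mathcal D^2}u .
\]
This proves the first claim by induction.

Now let the data be independent with law $P$, and put $\mu=\mu(P)$. By \eqref{eq:mono}, the Fr\'echet mean of $m$ observations is within $\|m^{-1}\sum_i\Log_\mu Y_i\|$ of $\mu$. The summands are independent and centered, so the expected squared distance is at most $\sigma^2/m$. Applying this to each block and to the pooled sample gives
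\[
\E\mathcal D^2\le2B\sigma^2/N+2\sigma^2/N\le4B\sigma^2/N .
\]
The second claim follows on taking $T=kB$, and the third follows by Minkowski's inequality.

For rounding, let each machine first round its observations. By \eqref{eq:var}, this moves the pooled mean and every block mean by at most $\varepsilon$. Rounding the block means then changes $\E(Z_t\mid\nu_{t-1})$ by at most $\zeta\varepsilon$, which adds $2\zeta\varepsilon/u$ to the right side of \eqref{eq:rec}. The two roundings change $\mathcal D^2$ by $O(\varepsilon)$. Thus $e_t-\zeta\varepsilon$ satisfies \eqref{eq:rec} with $\mathcal D^2$ replaced by $\mathcal D^2+O(\zeta\varepsilon)$, and the same induction applies. This gives the first two bounds with an added term $O(\zeta\varepsilon)$. For the third, put $\epsilon_1=O(\zeta\varepsilon)$ for that added term and $\epsilon_2=\sigma^2/N$, and use
\[
\big(\sqrt{\epsilon_2}+\sqrt{4c\epsilon_2/k+\epsilon_1}\big)^2\le\big(1+\sqrt{4c/k}\big)^2\epsilon_2+\epsilon_1\big(1+\sqrt{k/(4c)}\big).
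\]
So the added term in the third bound is $O(\zeta\varepsilon)$ for each fixed $k$, with a constant of order at most $\sqrt k$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Arjevani and Shamir(2015)]{AS15} Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{Advances in Neural Information Processing Systems} 28. arXiv:1506.01900.
\bibitem[Billera et~al.(2001)]{BHV01} Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.} 27, 733--767.
\bibitem[Braverman et~al.(2016)]{BGMNW16} Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proc. 48th ACM Symposium on Theory of Computing}.
\bibitem[Bridson and Haefliger(1999)]{BH99} Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.
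\bibitem[Brunel and Serres(2025)]{BS25} Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.
\bibitem[Criscitiello(2026)]{Cri26} Criscitiello, C. (2026). Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
\bibitem[Criscitiello and Boumal(2022)]{CB22} Criscitiello, C. and Boumal, N. (2022). Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. \emph{Proc. 35th Conference on Learning Theory}.
\bibitem[Hamilton and Moitra(2021)]{HM21} Hamilton, L. and Moitra, A. (2021). A no-go theorem for robust acceleration in the hyperbolic plane. \emph{Advances in Neural Information Processing Systems} 34.
\bibitem[Hong et~al.(2026)]{HXW26} Hong, H., Xu, J. and Wood, A. T. A. (2026). Uniform convergence of generalized conditional Fr\'echet means with applications to weighted Fr\'echet aggregation and exceedance set estimation. arXiv preprint, July 2026.
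\bibitem[Johnson and Zhang(2013)]{JZ13} Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. \emph{Advances in Neural Information Processing Systems} 26.
\bibitem[Nisan and Wigderson(1993)]{NW93} Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 211--219.
\bibitem[Papadimitriou and Sipser(1984)]{PS84} Papadimitriou, C. H. and Sipser, M. (1984). Communication complexity. \emph{J. Comput. System Sci.} 28, 260--269.
\bibitem[Petersen and M\"uller(2019)]{PM19} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.
\bibitem[Rosenblatt and Nadler(2016)]{RN16} Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference} 5, 379--404.
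\bibitem[Sch\"otz(2026)]{Schotz26} Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.
\bibitem[Shamir(2014)]{Shamir14} Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{Advances in Neural Information Processing Systems} 27.
\bibitem[Shamir et~al.(2014)]{SSZ14} Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. \emph{Proc. 31st International Conference on Machine Learning}.
\bibitem[Sturm(2003)]{Sturm03} Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 357--390.
\bibitem[Woodworth et~al.(2021)]{WBSS21} Woodworth, B., Bullins, B., Shamir, O. and Srebro, N. (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583.
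\bibitem[Zhang et~al.(2016)]{ZRS16} Zhang, H., Reddi, S. J. and Sra, S. (2016). Riemannian SVRG: fast stochastic optimization on Riemannian manifolds. \emph{Advances in Neural Information Processing Systems} 29.
\bibitem[Zhang and Sra(2016)]{ZS16} Zhang, H. and Sra, S. (2016). First-order methods for geodesically convex optimization. \emph{Proc. 29th Conference on Learning Theory}.
\bibitem[Zhang et~al.(2013)]{ZDW13} Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14, 3321--3363.
\end{thebibliography}

\end{document}
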